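\documentclass[11pt, letterpaper]{article}

\newcommand{\scvx}{\texttt{SCvx}}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=0.75in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{result}{}{}{\itshape}{}{\mdseries\scshape}{.}{ }{}
\theoremstyle{result}
\newtheorem{theorem}{\underline{Theorem}}
\newtheorem{lemma}[theorem]{\underline{Lemma}}
\newtheoremstyle{upright}{}{}{}{}{\mdseries\scshape}{.}{ }{}
\theoremstyle{upright}
\newtheorem{assumption}[theorem]{\underline{Assumption}}
\newtheorem{remark}[theorem]{\underline{Remark}}

\title{Lower Bounds for Successive Convexification\\ without the Binding Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note examines what becomes of the superlinear rate of {\scvx}, recovered by \citet{luo2024remarks} under a binding assumption on the number of active constraints, when that assumption fails. We consider the fully linearized algorithm, with subproblem ties broken at extreme points, near a nondegenerate local minimizer of a $C^2$ problem whose feasible set curves away from every tangent line. Every infinite run converging to such a point needs $\Theta(\log(1/\epsilon))$ accepted steps and $\Theta(\log^2(1/\epsilon))$ convex subproblems to reach accuracy $\epsilon$. For a large penalty weight $\lambda$, each such run is either fast, with a contraction factor bounded away from $1$ independently of $\lambda$, or it crawls, with factor $1-\Theta(1/\lambda)$. Suppose further that exactly one active constraint is missing, that the acceptance threshold is small, and that the radius starts at a sufficiently small floor. Then the nearby initial guesses with fast runs have positive measure if and only if a rejection shrinks the trust region by a factor of at most $2$.
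\end{abstract}

\section{Introduction}

This note proves lower bounds on the work done by {\scvx}, the algorithm of \citet{mao2018scvx} for discrete-time nonconvex optimal control. {\scvx} minimizes an exact penalty function with weight $\lambda$ by solving linearized subproblems in a trust region. It accepts a step that realizes a fraction $\rho_0$ of the predicted decrease, and otherwise divides the radius by $\alpha$.

\citet{luo2024remarks} found errors in the original analysis and proved convergence of the whole sequence under the assumptions of \citet{zhang1989superlinear}, which also give a superlinear rate. One of these, the binding assumption, requires the active constraints to leave no degree of freedom. They point out that it is hard to meet even for discretized bang-bang problems, and they ask for the rate under more practical assumptions.

We answer this question at nondegenerate solutions where $m\geq1$ degrees of freedom remain and the constraints are curved. We study the fully linearized form of {\scvx} and break ties in its subproblems at extreme points. In this setting no infinite run is superlinear, and the number of subproblems grows like $\log^2(1/\epsilon)$ (Theorem~\ref{thm:linear}). For large $\lambda$ there are two regimes with a gap between them. Eventually either every step removes at least about a fraction $\rho_0$ of the optimality gap, or every step removes a fraction of order $1/\lambda$ (Theorem~\ref{thm:modes}). Theorem~\ref{thm:count} finds the leading constant in the second regime when $\rho_0<1-\alpha^{-2}$, provided $m=1$, or the trust region is Euclidean and the reduced Hessian has simple eigenvalues.

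The choice between the regimes has a sharp threshold. Let $m=1$ and $\rho_0<1-\alpha^{-2}$, let $\lambda$ be large, and start the radius at a sufficiently small floor. If $\alpha<2$, the proportion of initial guesses with fast runs in a shrinking ball about the solution tends to one. If $\alpha>2$, almost every nearby initial guess crawls (Theorem~\ref{thm:threshold}). The reason is that each step leaves a constraint violation, whose penalty dominates the next acceptance test and forces the radius down by the factor $\alpha$. A fast run therefore performs a bisection search, and after a step of length $r$ it has only $r/(\alpha-1)$ left to travel. A run that falls short of the solution never becomes fast again.

Several parts of this picture have precedents. Successive linear programming \cite{zhang1985improved,zhang1989superlinear} has long been understood to be fast at vertices and slow elsewhere. The rejection of good steps because of constraint curvature is the effect of \citet{maratos1978}, and \citet{yuan1984} gave an example in which a nonsmooth trust-region method converges only linearly. \citet{reynolds2020} described and named the crawling of sequential convex programming. \citet{messerer2021} give exact linear rates for full-step methods, which have no acceptance test. Normalized gradient steps with prescribed geometric lengths, where the ratio $1/2$ also plays a role, were analyzed by \citet{goffin1977}. To our knowledge, the lower bound for every run, the gap between the regimes, the crawling constant and the threshold for {\scvx} are new.

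We do not find the threshold for $m\geq2$, where Theorem~\ref{thm:euclid} gives only a sufficient condition for fast runs in the Euclidean norm. Nor do we treat implementations that keep nonlinear convex terms exact in the subproblem.

\section{Setting and Assumptions}

As in \cite[Section 3]{mao2018scvx}, we collect states and controls in $z\in\mathbb R^n$ and minimize $g_0(z)$ subject to $g_i(z)=0$ for $i\in\mathcal E$ and $g_i(z)\leq0$ for $i\in\mathcal I$. All $g_i$ are $C^2$. The penalty function is
\[
J(z)=g_0(z)+\lambda\sum_{i\in\mathcal E}|g_i(z)|+\lambda\sum_{i\in\mathcal I}\max\{g_i(z),0\},
\]
and $L(z,d)$ is obtained by replacing each $g_i(z)$ with $g_i(z)+\nabla g_i(z)^\top d$. Fix any norm $\|\cdot\|$ and parameters $\rho_0\in(0,1)$, $\alpha,\beta>1$ and $r_l>0$. The following rules are those of \cite[Algorithm 2.1]{mao2018scvx}, applied to the subproblem \cite[Problem 3.3]{mao2018scvx} on which its convergence analysis is based.

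\begin{itemize}
\item At the point $z$ with radius $r$, compute a minimizer $d$ of $L(z,d)$ subject to $\|d\|\leq r$. Put $\Delta L=J(z)-L(z,d)$ and $\Delta J=J(z)-J(z+d)$.
\item If $\Delta J<\rho_0\Delta L$, reject $d$ and try again with radius $r/\alpha$.
\item Otherwise move to $z^+=z+d$. The first radius tried there is $\max\{r',r_l\}$, where $r'\in\{r/\alpha,r,\beta r\}$ depends on $\Delta J/\Delta L$.
\end{itemize}

We add three conventions.

\begin{itemize}
\item A run stops only if $\Delta L=0$. Stopping tolerances merely truncate it.
\item If a subproblem has several solutions, a fixed but arbitrary rule returns an extreme point of the solution set. This is no restriction on a run whose subproblems have unique solutions.
\item The accepted iterates are $z^k$, and $r_k$ is the radius accepted at $z^k$. If $z^k\to\bar z$, we put $e_k=J(z^k)-J(\bar z)$. We let $N_a(\epsilon)$ be the least $k$ such that $\|z^j-\bar z\|\leq\epsilon$ for all $j\geq k$, and $N_s(\epsilon)$ the number of subproblems solved before reaching that iterate.
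\end{itemize}

Let $\bar z$ be a KKT point. Let $c$ be the vector of the equality constraints and of the inequality constraints active at $\bar z$, with Jacobian $\nabla c$ and multiplier $\mu$. Write $\mathcal I_0$ for the set of active inequalities, and define
\begin{gather*}
T=\ker\nabla c(\bar z),\qquad m=\dim T,\qquad H=\nabla^2(g_0+\mu^\top c)(\bar z),\\
P(\zeta)=\sum_{i\in\mathcal E}|\zeta_i|+\sum_{i\in\mathcal I_0}\max\{\zeta_i,0\},\qquad q(v)=P\left(\tfrac12\nabla^2c(\bar z)[v,v]\right).
\end{gather*}
Let $\Pi$ be the orthogonal projection onto $T$, and let $H_T=\Pi H|_T$ be the reduced Hessian.

\begin{assumption}\label{as:regular}
The matrix $\nabla c(\bar z)$ has full row rank, $\mu_i>0$ for $i\in\mathcal I_0$, $\lambda>\max_i|\mu_i|$, and $m\geq1$.
\end{assumption}

These are the usual conditions of LICQ, strict complementarity and exactness of the penalty. The binding assumption of \cite{mao2018scvx,luo2024remarks} corresponds to $m=0$, and in that case the next assumption would be vacuous.

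\begin{assumption}\label{as:curved}
For every nonzero $v\in T$, we have $v^\top Hv>0$ and $q(v)>0$.
\end{assumption}

The first inequality is the second-order sufficient condition. The second says that every tangent line leaves the feasible set at second order. For $m=1$, it holds as soon as one dynamics equation has a nonzero second derivative along $T$. For any $m$, it holds for dynamics $x_{i+1}=f(x_i,u_i)$ with $x_1$ prescribed if $\nabla_u^2f(\bar x_i,\bar u_i)[w,w]\neq0$ for all $i$ and all $w\neq0$. To see this, take the first stage at which the control part of $v$ is nonzero; the state part vanishes there.

Assumptions~\ref{as:regular} and~\ref{as:curved} are in force in all lemmas and theorems below. The last assumption is used only in statements about sets of initial guesses. It prevents a jump to another minimizer.

\begin{assumption}\label{as:start}
The initial radius is $r_l$, and $J(z)>J(\bar z)$ whenever $0<\|z-\bar z\|\leq r_l$.
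\end{assumption}

The inequality holds if $r_l$ is small or if $\bar z$ is the unique global minimizer of $J$, and it persists as $\lambda$ grows.

\section{Proof of the Lower Bound}

In the proofs we take $\bar z=0$ and $g_0(0)=0$, and we write $b=1-\rho_0$. Put $\ell=g_0+\mu^\top c$ and $\theta(\zeta)=\lambda P(\zeta)-\mu^\top\zeta$. By Assumption~\ref{as:regular}, $\theta(\zeta)$ lies between a positive multiple of $\|\zeta\|_1$ and $2\lambda\|\zeta\|_1$. For small $z$ and $d$ the inactive constraints contribute nothing, so
\begin{equation}\label{eq:model}
J(z)=\ell(z)+\theta(c(z)),\qquad L(z,d)=\ell(z)+\nabla\ell(z)^\top d+\theta\bigl(c(z)+\nabla c(z)d\bigr).
\end{equation}
We describe $z$ by its tangential part $p$, its constraint residual $h$, its scale $s$ and its slope $a$:
\[
p=\Pi z,\qquad h=\theta(c(z)),\qquad s=\|p\|+\sqrt h,\qquad a=\max\{-p^\top Hv: v\in T,\ \|v\|=1\}.
\]
The same letters with a superscript $+$ or a subscript $k$ refer to $z^+$ or $z^k$. For unit vectors $v\in T$, let
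\[
\kappa(v)=\theta\left(\tfrac12\nabla^2c(0)[v,v]\right),\qquad K(v)=\kappa(v)+\tfrac12v^\top Hv.
\]
Both functions are even, continuous and positive. They differ from $\lambda q(v)$ by terms independent of $\lambda$.

The symbols $O$, $o$ and $\asymp$ refer to the limit $z\to0$ with $\lambda$ fixed, and may depend on $\lambda$. We write $X\approx X'$ when $X/X'$ lies between two positive constants independent of $\lambda$. For example, $a\approx\|p\|$.

Since $c(z)=\nabla c(0)(z-p)+O(\|z\|^2)$ and $\nabla c(0)$ is injective on $T^\perp$, we have $z-p=O(h+\|z\|^2)$. Hence
\begin{equation}\label{eq:scale}
z=p+O(s^2),\qquad J(z)=\tfrac12p^\top Hp+h+o(s^2)\asymp s^2.
\end{equation}
This takes the place of the linear growth used in \cite{luo2024remarks}. We first solve the subproblem for radii of order $s$.

\begin{lemma}\label{lem:trial}
Fix $M\geq1$. If $z\neq0$ is small and $s/M\leq r\leq Ms$, the computed step satisfies $c(z)+\nabla c(z)d=0$ and $\|d\|=r$. There is a unit vector $v\in T$ such that, uniformly in $r$,
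\begin{gather*}
d=rv+O(s^2),\qquad -p^\top Hv=a+o(s),\qquad \Delta L=h+ar+o(s^2),\\
\theta(c(z+d))=\kappa(v)r^2+o(s^2),\qquad \Delta L-\Delta J=K(v)r^2+o(s^2).
\end{gather*}
\end{lemma}

\begin{proof}
Let $B(z)$ be the Moore--Penrose right inverse of $\nabla c(z)$. The vector $d^N=-B(z)c(z)$ is $O(s^2)$, so $\|d^N\|\leq r/2$. Given any $d$ with $\|d\|\leq r$, put
\[
\zeta=c(z)+\nabla c(z)d,\qquad \tau=\frac{\|B\zeta\|}{\|B\zeta\|+r/2},\qquad \hat d=(1-\tau)(d-B\zeta)+\tau d^N.
\]
Then $c(z)+\nabla c(z)\hat d=0$, and the triangle inequality gives $\|\hat d\|\leq r$ and $\|\hat d-d\|\leq4\|B\zeta\|$. Since $\nabla\ell(0)=0$, \eqref{eq:model} yields $L(z,\hat d)-L(z,d)\leq o(\|\zeta\|_1)-\theta(\zeta)$. Thus a minimizer has $\zeta=0$.

Suppose that the computed step has $\|d\|<r$. By \eqref{eq:model}, $L(z,\cdot)$ is affine near $d$ along the nontrivial space $\ker\nabla c(z)$. It is therefore constant there, and $d$ is not an extreme point of the solution set. Hence $\|d\|=r$. Note that this argument needs only that $z$ and $d$ be small, whatever the radius.

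From $\zeta=0$ we get $\nabla c(0)d=O(s^2)$, so $d=rv+O(s^2)$ with $v=\Pi d/\|\Pi d\|$. As $\nabla\ell(z)=Hp+o(s)$, we have
\[
\Delta L=h-\nabla\ell(z)^\top d=h-rp^\top Hv+o(s^2).
\]
Let $v_*$ attain the maximum that defines $a$. The construction of $\hat d$ moves $rv_*$ by $O(s^2)$ and gives a competitor with predicted decrease $h+ar+o(s^2)$. This proves the formulas for $p^\top Hv$ and $\Delta L$. The last two formulas follow from \eqref{eq:model} and the expansions
\[
c(z+d)=\tfrac12\nabla^2c(0)[d,d]+o(s^2),\qquad \ell(z+d)-\ell(z)-\nabla\ell(z)^\top d=\tfrac12d^\top Hd+o(s^2).\qedhere
\]
\end{proof}

Next we show that the search ends at a radius of this order.

\begin{lemma}\label{lem:accepted}
At every small $z\neq0$, {\scvx} accepts a step after finitely many trials. If $z^+$ is also small, then the accepted radius satisfies $r\asymp s$, the radius $\alpha r$ was rejected, and the next search starts at $r_l$. If $v$ and $v'$ are the unit vectors of Lemma~\ref{lem:trial} for the radii $r$ and $\alpha r$, then
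\begin{gather}
K(v)r^2\leq(1+o(1))\,b\,(h+ar),\label{eq:accept}\\
K(v')\alpha^2r^2\geq(1-o(1))\,b\,(h+\alpha ar),\label{eq:reject}\\
h^+=(1+o(1))\,\kappa(v)r^2,\qquad p^+=p+rv+O(r^2).\label{eq:update}
\end{gather}
Moreover, $\gamma_1\leq J(z^+)/J(z)\leq\gamma_2$ for constants $0<\gamma_1\leq\gamma_2<1$ independent of $z$.
\end{lemma}

\begin{proof}
Either $\sqrt h\geq s/2$ or $\|p\|\geq s/2$. So there is $\gamma>0$ with $h+ar\geq\gamma rs$ for all $r\leq s$. Choose $\eta\in(0,1/\alpha)$ with $\alpha\eta\max K<b\gamma$. A step is accepted when $\Delta L-\Delta J\leq b\Delta L$. By Lemma~\ref{lem:trial}, every radius in $[\eta s,\alpha\eta s]$ has $\Delta L>0$ and is accepted. By convexity, $\Delta L>0$ for every radius, so the run does not stop. The search starts at the initial radius or at a radius of at least $r_l$, and it cannot jump over this interval. Hence it ends with $r\geq\eta s$.

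If $z^+$ is small, then $J(z^+)<J(z)$ and \eqref{eq:scale} give $d=O(s)$. The extreme-point argument in Lemma~\ref{lem:trial} gives $r=\|d\|$. Thus $r\asymp s$. In particular, $r$ was not the first radius tried, and $\beta r<r_l$. Lemma~\ref{lem:trial} now gives \eqref{eq:accept}--\eqref{eq:update}. The errors can be written as factors because each side is of order $s^2$. Finally, $h^+\asymp s^2$ bounds $J(z^+)/J(z)$ from below, and $\Delta J\geq\rho_0\Delta L\asymp s^2$ bounds it from above.
\end{proof}

\begin{theorem}\label{thm:linear}
Every infinite run converging to $\bar z$ satisfies $\gamma_1\leq e_{k+1}/e_k\leq\gamma_2$ and $\|z^k-\bar z\|\geq(\gamma_1/2)^k$ for all large $k$. In particular, it is neither Q-superlinear nor R-superlinear. As $\epsilon\to0$,
\[
N_a(\epsilon)=\Theta\bigl(\log(1/\epsilon)\bigr),\qquad N_s(\epsilon)=\Theta\bigl(\log^2(1/\epsilon)\bigr).
\]
\end{theorem}

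\begin{proof}
An infinite run has $z^k\neq0$, since $\Delta L=0$ at $0$. Lemma~\ref{lem:accepted} therefore applies for large $k$ and bounds the ratios. As $J$ is locally Lipschitz, $e_k=O(\|z^k\|)$, which bounds the distance from below. We have $r_k=\|z^{k+1}-z^k\|\asymp\sqrt{e_k}$, and $\|z^j\|=O(\sqrt{e_k})$ for $j\geq k$. Hence
\begin{equation}\label{eq:tail}
\sup_{j\geq k}\|z^j\|\asymp r_k,\qquad \log(1/r_k)\asymp k.
\end{equation}
For large $k$, the number of subproblems solved at $z^k$ is $1+\log_\alpha(r_l/r_k)$. Both counts follow.
\end{proof}

The next lemma shows that such runs exist.

\begin{lemma}\label{lem:capture}
Under Assumption~\ref{as:start}, $\bar z$ has arbitrarily small neighborhoods $V$ such that every run from $V\setminus\{\bar z\}$ is infinite, stays in $V$ and converges to $\bar z$. Its radii lie in $r_l\alpha^{\mathbb Z}$ and satisfy $\sum_kr_k=O(r_0)$.
\end{lemma}

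\begin{proof}
Let $U$ be a small ball about $0$ on which \eqref{eq:scale} and Lemma~\ref{lem:accepted} apply, and let $V=\{z\in U:J(z)<\eta\}$. As $\eta\to0$, this set shrinks to $0$. A search from $z\in V\setminus\{0\}$ that starts at $r_l$ gives $\|z^+\|\leq r_l+\|z\|$ and $J(z^+)<\eta$. By compactness and Assumption~\ref{as:start}, such points $z^+$ tend to $0$ with $\eta$. So $z^+\in V$ when $\eta$ is small, and Lemma~\ref{lem:accepted} applies at every step.
\end{proof}

\section{Proof of the Two Regimes}

We now track the dependence on $\lambda$. In this section, constants named $C$, $C_i$ or $\lambda_i$ depend only on the functions $g_i$, the point $\bar z$, the norm, $\alpha$ and $\rho_0$. The neighborhood of $\bar z$ on which an estimate holds may depend on $\lambda$.

\begin{theorem}\label{thm:modes}
There are $C$ and $\lambda_0$ such that, for $\lambda\geq\lambda_0$, every infinite run converging to $\bar z$ satisfies exactly one of the following for all large $k$:
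\[
\text{(fast)}\quad\frac1C\leq\frac{e_{k+1}}{e_k}\leq1-\rho_0+\frac C\lambda,\qquad\qquad
\text{(crawling)}\quad1-\frac C\lambda\leq\frac{e_{k+1}}{e_k}\leq1-\frac1{C\lambda}.
\]
Under Assumption~\ref{as:start}, the run crawls whenever $z^0\neq\bar z$ is close to $\bar z$ and $\|c(z^0)\|_1\leq\|z^0-\bar z\|^2/C$.
\end{theorem}

\begin{proof}
Let $q_-$ be half the minimum, and $q_+$ twice the maximum, of $q$ on the unit sphere of $T$. For large $\lambda$ we have $q_-\lambda\leq\kappa\leq K\leq q_+\lambda$. Define $\nu=\sqrt{h/\lambda}$ and $t=\nu/\|p\|\in[0,\infty]$. By \eqref{eq:update}, near $0$,
\begin{equation}\label{eq:nu}
\tfrac12\sqrt{q_-}\,r\leq\nu^+\leq2\sqrt{q_+}\,r.
\end{equation}
By \eqref{eq:accept} and \eqref{eq:update},
\begin{equation}\label{eq:hplus}
h^+\leq(1+o(1))\,b\,(h+ar).
\end{equation}
Fix $b_1\in(\sqrt b,1)$. For a suitable $C_1$, we obtain $(\nu^+)^2\leq b_1^2\nu^2+C_1\|p\|\nu^+/\lambda$, and then
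\begin{equation}\label{eq:recursion}
\nu^+\leq b_1\nu+C_1\|p\|/\lambda,\qquad \|p^+-p\|\leq C_1\nu^+.
\end{equation}
Choose $t_*>0$, independently of $\lambda$, so that $b_2=b_1/(1-C_1t_*)$ lies in $(0,1)$. If $t\leq t_*$ and $\lambda$ is large, then $\nu^+\leq t_*\|p\|$, and hence
\begin{equation}\label{eq:trap}
t^+\leq\frac{b_1t+C_1/\lambda}{1-C_1t_*}=b_2t+\frac{C_2}\lambda\leq t_*.
\end{equation}
Consider the tail of the run on which these estimates hold. There are two cases.

Suppose first that $t_k\leq t_*$ at some index of this tail. By \eqref{eq:trap}, eventually $t_k\leq C_3/\lambda$, so $h_k\leq C_3^2\|p_k\|^2/\lambda$. Now \eqref{eq:nu} and \eqref{eq:recursion} bound $r_k$ from above, while \eqref{eq:reject} gives $r_k\geq ba_k/(2\alpha q_+\lambda)$. Therefore
\begin{equation}\label{eq:crawl}
r_k\approx\|p_k\|/\lambda\quad\text{for large }k.
\end{equation}
It follows that $e_k\approx\|p_k\|^2$ and $\Delta L\approx\|p_k\|^2/\lambda$. Since $\rho_0\Delta L\leq\Delta J\leq\Delta L$ by acceptance and Lemma~\ref{lem:trial}, the run crawls.

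Otherwise $\|p_k\|<\nu_k/t_*$ throughout the tail. Then \eqref{eq:nu} and \eqref{eq:recursion} give $r_k\leq C_4\nu_k$. Thus $a_kr_k\leq C_5h_k/\lambda$, and \eqref{eq:scale} gives $|e_k-h_k|\leq C_5h_k/\lambda$ for large $k$. By \eqref{eq:reject}, \eqref{eq:update} and \eqref{eq:hplus}, eventually
\[
\frac{bq_-}{2\alpha^2q_+}\leq\frac{h_{k+1}}{h_k}\leq b+\frac{C_6}\lambda.
\]
So the run is fast. The two alternatives exclude each other once $\lambda>2C/\rho_0$.

Finally, suppose $\|c(z^0)\|_1\leq\|z^0\|^2/C$ with $z^0$ small. Then $\|z^0\|\leq2\|p_0\|$ and $\nu_0^2\leq2\|c(z^0)\|_1$. Hence $t_0\leq t_*$ if $C$ is large. By Lemma~\ref{lem:capture}, the first case applies from $k=0$.
\end{proof}

We record a consequence of this proof. Under Assumption~\ref{as:start}, a fast run that starts close to $0$ has $t_k>t_*$ for every $k$. By \eqref{eq:nu}, it satisfies
\begin{equation}\label{eq:fast}
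\|p_k\|\leq C_*r_{k-1}\quad\text{for all }k\geq1,\qquad\text{where }C_*=2\sqrt{q_+}/t_*.
\end{equation}
Any fast run satisfies this inequality for large $k$. In contrast, \eqref{eq:crawl} shows that a crawling run eventually has $\|p_k\|/r_{k-1}\approx\lambda$.

We can now compute how slowly a crawling run moves.

\begin{theorem}\label{thm:count}
Suppose $\rho_0<1-\alpha^{-2}$. Suppose also that $m=1$, or that the norm is Euclidean and $H_T$ has simple eigenvalues. There are $C$ and $\lambda_1$ such that the following holds for $\lambda\geq\lambda_1$. Along every crawling run, $(z^k-\bar z)/\|z^k-\bar z\|$ converges to an eigenvector $\bar v$ of $H_T$, and all limit points of
\[
\frac{N_a(\epsilon)}{\log_\alpha(1/\epsilon)}\qquad\text{and}\qquad\frac{2N_s(\epsilon)}{\log_\alpha^2(1/\epsilon)}
\]
as $\epsilon\to0$ lie within $C$ of
\[
\Lambda=\lambda\,\frac{(\alpha-1)\rho_0}{1-\rho_0}\,\frac{q(\bar v)}{\bar v^\top H\bar v}.
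\]
If $m=1$, both ratios tend to $1$ along every fast run.
\end{theorem}

\begin{proof}
We begin with the direction of a crawling run, on which $s_k\asymp\|p_k\|$. In the Euclidean case, Lemma~\ref{lem:trial} shows that $v$ and $v'$ both equal $-H_Tp/\|H_Tp\|+o(1)$. Thus
\[
p_{k+1}=(I-\eta_kH_T)p_k+o(\|p_k\|),\qquad \eta_k=r_k/\|H_Tp_k\|\approx1/\lambda.
\]
We argue as in Poincar\'e's theorem on linear recurrences. For large $\lambda$, the eigenvalues of $I-\eta_kH_T$ lie in $[1/2,1)$, with gaps bounded below uniformly in $k$. Fix $j<m$, let $p_k'$ be the component of $p_k$ for the $j$ smallest eigenvalues of $H_T$, and put $R_k=\|p_k-p_k'\|/\|p_k'\|$. There is $\gamma<1$ such that $R_{k+1}\leq\gamma R_k+o(1)$, uniformly for $R_k$ in any bounded interval. So either $R_k\to\infty$ or $R_k\to0$. As this holds for each $j$, the vector $p_k/\|p_k\|$ approaches a single eigenline. For $m=1$ this is automatic.

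Its sign is eventually constant, because $\|p_{k+1}-p_k\|\leq\|p_k\|/2$. Call the limit $\bar v$. By \eqref{eq:scale}, it is also the limit of $z^k/\|z^k\|$. Write $\omega=\bar v^\top H\bar v$, $\kappa=\kappa(\bar v)$ and $K=K(\bar v)$. Then
\begin{equation}\label{eq:ray}
v,v'=-\bar v+o(1),\qquad a_k=(\omega+o(1))\|p_k\|,\qquad \|p_{k+1}\|=\|p_k\|-r_k+o(r_k).
\end{equation}

Next we determine the radii. Put $y_k=\|p_k\|/r_{k-1}$ and $w_k=r_k/r_{k-1}$. By Lemma~\ref{lem:accepted}, $y_k=O(1)$, $w_k\asymp1$, and $w_k\in\alpha^{\mathbb Z}$ for large $k$. Substituting $h_k=(1+o(1))\kappa r_{k-1}^2$ into \eqref{eq:accept} and \eqref{eq:reject} gives
\begin{equation}\label{eq:window}
Y(w_k)-o(1)\leq y_k\leq Y(\alpha w_k)+o(1),\qquad\text{where}\quad Y(w)=\frac{Kw-b\kappa/w}{b\omega}.
\end{equation}
For $m=1$, this holds for fast runs too, with $\bar v$ a unit vector of $T$, since $v,v'=\pm\bar v$ and $a=\omega\|p\|$.

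The function $Y$ is increasing, and $Y_1=Y(1)$ differs from $\Lambda/(\alpha-1)$ by a constant independent of $\lambda$. As $\lambda\to\infty$, we have $Y(1/\alpha)\to-\infty$ because $b\alpha^2>1$, and $Y(\alpha)-\alpha Y_1=\kappa(\alpha-1/\alpha)/\omega\to\infty$. Hence, for large $\lambda$ and near $0$, \eqref{eq:window} implies $w_k\geq1/\alpha$ and
\begin{equation}\label{eq:rules}
\begin{aligned}
y_k<Y_1-1&\ \Longrightarrow\ w_k=1/\alpha,\\
y_k>Y_1+1&\ \Longrightarrow\ w_k\geq1,\\
y_k\leq\alpha(Y_1+1)&\ \Longrightarrow\ w_k\leq1.
\end{aligned}
\end{equation}

On a crawling run, \eqref{eq:ray} gives $y_{k+1}=y_k/w_k-1+o(1)$. If $y_k>Y_1+1$, then $y_{k+1}\leq y_k-1/2$. Otherwise $y_{k+1}\leq\alpha(Y_1+1)$. So eventually $y_k\leq\alpha(Y_1+1)$ and $w_k\in\{1/\alpha,1\}$ at every step. From then on, $y_k\geq Y_1-1$ implies $y_{k+1}\geq Y_1-3$. If $y_k<Y_1-1$, then $y_{k+1}=\alpha y_k-1+o(1)\geq y_k+1$, because $y_k\approx\lambda$. Thus eventually the radius changes only when $|y_k-Y_1|\leq3$, and it is then divided by $\alpha$.

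Consequently, each small radius $r=r_l\alpha^{-j}$ comes into use when $\|p_k\|/(\alpha r)$ is within $3$ of $Y_1$, and goes out of use when $\|p_k\|/r$ is within $3$ of $Y_1$. By \eqref{eq:ray}, the number of iterations that use it is within $3\alpha+4$ of $(\alpha-1)Y_1$, hence within $C$ of $\Lambda$. On a fast run with $m=1$, \eqref{eq:fast} and \eqref{eq:rules} show that each small radius is used exactly once.

An iteration with radius $r_l\alpha^{-j}$ solves $j+1$ subproblems. By \eqref{eq:tail}, accuracy $\epsilon$ is reached at $j=\log_\alpha(1/\epsilon)+O(1)$. Summing over $j$ completes the proof.
\end{proof}

\section{Proof of the Threshold}

It remains to decide which regime occurs. Call an initial guess fast if its run is fast. We say that a set has density one at $\bar z$ if its complement has outer measure $o(\varrho^n)$ in the ball of radius $\varrho$ about $\bar z$, as $\varrho\to0$. The pair $(p,c(z))$ is a system of local coordinates, and $n>m$ by Assumption~\ref{as:curved}. Therefore, for every $D$, the set
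\begin{equation}\label{eq:typical}
\{z:\|p\|^2\leq Dh\}
\end{equation}
has density one: its complement in the ball has measure $O(\varrho^{m+2(n-m)})$.

For $m=1$, fix a unit vector $\bar v\in T$ and write $p=\xi\bar v$. An accepted step then has $v=\sigma\bar v$ with a sign $\sigma=\pm1$. The next lemma identifies this sign. It also shows that runs which make the same choices cannot approach each other along $T$. Its constant $D$ may depend on $\lambda$.

\begin{lemma}\label{lem:separate}
Let $m=1$ and let Assumption~\ref{as:start} hold. There is $D>0$ such that runs starting close to $0$ have the following properties.
\begin{itemize}
\item[(a)] We have $|\xi_{k+1}-\xi_k-\sigma_kr_k|\leq Dr_k^2/2$. If $|\xi_k|\geq Dr_k^2$, then $\sigma_k=-\operatorname{sign}\xi_k$.
\item[(b)] Let two runs $z^j$ and $\tilde z^j$ have the same radii and signs for $j<k$. If $\|c(z^0)-c(\tilde z^0)\|_1\leq r_0|\xi_0-\tilde\xi_0|$, then $|\xi_k-\tilde\xi_k|\geq\frac12|\xi_0-\tilde\xi_0|$.
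\end{itemize}
\end{lemma}

\begin{proof}
Let $v(z)$ be the $C^1$ vector field with $\nabla c(z)v(z)=0$ and $\Pi v(z)=\bar v$. By Lemma~\ref{lem:trial}, the step is $d=d^N+\tau v(z)$, where $\tau$ is one of the two roots of $\|d^N+\tau v(z)\|=r$. These roots are $\pm r+O(r^2)$, which gives the first claim in (a). By \eqref{eq:scale}, the slope of the model along this line is
\[
\nabla\ell(z)^\top v(z)=(\bar v^\top H\bar v)\,\xi+o(|\xi|)+O(r^2).
\]
This gives the second claim.

For (b), consider one step of both runs, and put $\delta=|\xi-\tilde\xi|$ and $\chi=\|c(z)-c(\tilde z)\|_1$. Then
\[
z-\tilde z=O(\delta+\chi),\qquad d^N-\tilde d^N=O(\chi+r^2\delta).
\]
The roots $\tau$ and $\tilde\tau$ have the same sign, and we may assume $|\tau|\leq|\tilde\tau|\leq2r$. The convex function $\tau'\mapsto\|d^N+\tau'v(z)\|$ is at most $r/2$ at $0$ and equals $r$ at $\tau$. Hence
\[
\tfrac14|\tilde\tau-\tau|\leq\|d^N+\tilde\tau v(z)\|-r\leq\|d^N-\tilde d^N\|+2r\|v(z)-v(\tilde z)\|.
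\]
It follows that $d-\tilde d=O(\chi+r\delta)$. For both steps, the new constraint value equals the Taylor remainder $c(z+d)-c(z)-\nabla c(z)d$. This remainder is a $C^1$ function of $(z,d)$ with derivative $O(\|d\|)$. So, for some $D_1\geq1$,
\[
|\delta_{j+1}-\delta_j|\leq D_1(\chi_j+r_j\delta_j),\qquad \chi_{j+1}\leq D_1r_j(\delta_j+\chi_j).
\]
Set $r_{-1}=r_0$. As the radii are small, induction gives
\[
\chi_j\leq4D_1r_{j-1}\delta_j,\qquad \delta_{j+1}\geq(1-4D_1^2r_{j-1}-D_1r_j)\,\delta_j.
\]
By Lemma~\ref{lem:capture}, the product of these factors is at least $1/2$ when $r_0$ is small.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $m=1$ and $\rho_0<1-\alpha^{-2}$, and let Assumption~\ref{as:start} hold. For every sufficiently large $\lambda$:
\begin{itemize}
\item[(i)] If $\alpha<2$, the fast initial guesses have density one at $\bar z$.
\item[(ii)] If $\alpha=2$, every neighborhood of $\bar z$ contains a set of fast initial guesses of positive measure.
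\item[(iii)] If $\alpha>2$, the fast initial guesses in some neighborhood of $\bar z$ have Hausdorff dimension at most $n-1+\log_\alpha2$. Almost every initial guess in this neighborhood crawls.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:capture}, the rules \eqref{eq:rules} hold for all $k\geq1$ on runs that start close to $0$. Take $\lambda$ so large that $Y_1-1>\max\{C_*,2\}$, and that a run with $y_k\leq2$ for all $k\geq1$ cannot crawl.

(i) Suppose $|\xi_k|\leq2r_k$. Lemma~\ref{lem:separate}(a) gives $|\xi_{k+1}|\leq r_k+2Dr_k^2$, which is at most $2r_k/\alpha$ because $\alpha<2$. Then \eqref{eq:rules} gives $r_{k+1}=r_k/\alpha$, so $|\xi_{k+1}|\leq2r_{k+1}$. Thus the run is fast if $|\xi_0|\leq2r_0$. Since $r_0\asymp s_0\geq\sqrt{h_0}$, this holds near $0$ on a set of the form \eqref{eq:typical}.

(ii) Fix a small $\varrho\in r_l2^{\mathbb Z}$, and consider the initial guesses with $|\xi_0|<\varrho$ and $c(z^0)\in W$, where
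\[
W=\{\zeta\in\mathbb R^{n-1}:|\theta(\zeta)-4\kappa(\bar v)\varrho^2|<\varrho^3\}.
\]
The set $W$ is open, bounded and nonempty. In the coordinates $(\xi,c)$, these guesses have measure $2\varrho|W|$. They satisfy $h_0=(1+o(1))\kappa(\bar v)(2\varrho)^2$. Hence \eqref{eq:window} and \eqref{eq:rules} also apply at $k=0$, with $2\varrho$ in the role of the previous radius. In particular, $r_0=\varrho$.

If $Dr_k^2\leq|\xi_k|\leq2r_k-Dr_k^2$, then Lemma~\ref{lem:separate}(a) gives $|\xi_{k+1}|\leq r_k-Dr_k^2/2$. Therefore
\[
r_{k+1}=r_k/2,\qquad |\xi_{k+1}|\leq2r_{k+1}-Dr_{k+1}^2.
\]
So the run is fast unless there is a first $k$ with $|\xi_k|<Dr_k^2$, and up to that index $r_j=2^{-j}\varrho$.

Fix $k$ and one of the $2^k$ patterns of earlier signs. Partition $W$ into countably many cubes of $\ell_1$-diameter at most $D\varrho r_k^2$. Take two guesses over the same cube that have this pattern and first fail at $k$. Either $|\xi_0-\tilde\xi_0|\leq Dr_k^2$, or Lemma~\ref{lem:separate}(b) applies and gives $|\xi_0-\tilde\xi_0|\leq4Dr_k^2$. The guesses that are not fast therefore have outer measure at most
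\[
\sum_{k\geq0}2^k\cdot4D\,4^{-k}\varrho^2\,|W|=8D\varrho^2|W|.
\]
For small $\varrho$, this is less than $2\varrho|W|$.

(iii) By \eqref{eq:fast} and \eqref{eq:rules}, a fast run that starts close to $0$ has $r_k=\alpha^{-k}r_0$ and $|\xi_k|\leq C_*r_{k-1}$ for all $k\geq1$. There are countably many values of $r_0$, so we fix one. Cover the bounded range of $c(z^0)$ by $O(\alpha^{k(n-1)})$ cubes of $\ell_1$-diameter $\alpha^{-k}$. Take two fast guesses over the same cube whose first $k$ signs agree. Either $|\xi_0-\tilde\xi_0|\leq\alpha^{-k}/r_0$, or Lemma~\ref{lem:separate}(b) gives $|\xi_0-\tilde\xi_0|\leq4C_*r_{k-1}$.

Thus, as $k\to\infty$, the fast guesses with this $r_0$ are covered by $O(2^k\alpha^{k(n-1)})$ sets of diameter $O(\alpha^{-k})$. This proves the dimension bound, which is less than $n$. All other nearby guesses except $\bar z$ crawl, by Lemma~\ref{lem:capture} and Theorem~\ref{thm:modes}.
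\end{proof}

The fast regime is not special to $m=1$. The next result adapts the idea, found in \citet{goffin1977}, that normalized gradient steps reach the minimizer if their lengths decrease slowly enough.

\begin{theorem}\label{thm:euclid}
Let the norm be Euclidean, let $m\geq1$, and let Assumption~\ref{as:start} hold. There is $\alpha_*>1$, depending only on $H_T$ and $q$, with the following property. If $\alpha<\alpha_*\sqrt{1-\rho_0}$, then for every sufficiently large $\lambda$ the fast initial guesses have density one at $\bar z$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the ratio of the smallest eigenvalue of $H_T$ to the largest, and put
\[
M=\frac{2(2+1/\varphi)}{\sqrt{q_-}},\qquad \alpha_*=1+\frac{\varphi}{6M\sqrt{q_+}}.
\]
We show that the inequality $\|p\|\leq M\nu$ is preserved by accepted steps near $0$. If $\|p\|\leq r/\varphi$, then $\|p^+\|\leq(2+1/\varphi)r\leq M\nu^+$ by \eqref{eq:update} and \eqref{eq:nu}.

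If $\|p\|>r/\varphi$, then $\|p\|\asymp s$, so $v$ and $v'$ both equal $-H_Tp/\|H_Tp\|+o(1)$. Hence
\[
\|p^+\|^2\leq\|p\|^2-2\varphi r\|p\|+r^2+o(s^2)\leq\|p\|^2-\varphi r\|p\|+o(s^2),
\]
which gives $\|p^+\|\leq\|p\|-\varphi r/3$. By \eqref{eq:reject} and \eqref{eq:update},
\[
h^+\geq(1-o(1))\,\frac{\kappa(v)}{K(v)}\,\frac b{\alpha^2}\,h.
\]
As $\kappa/K\to1$ uniformly when $\lambda\to\infty$, we get $\nu\leq\alpha_*\nu^+$ for large $\lambda$. Using \eqref{eq:nu} again,
\[
\|p^+\|\leq M\alpha_*\nu^+-\frac{\varphi\nu^+}{6\sqrt{q_+}}=M\nu^+.
\]
A run with $t_k\geq1/M$ for all $k$ cannot crawl when $\lambda>C_3M$. Finally, the initial condition $\|p_0\|\leq M\nu_0$ defines a set of the form \eqref{eq:typical}.
\end{proof}

\begin{remark}
The threshold already appears in a control-affine problem with two steps. Minimize $x_3$ subject to $x_1=0$, $x_{i+1}=x_i^2+u_i$ and $|u_i|\leq1$ for $i=1,2$. In the variables $z=(x_2,x_3,u_1,u_2)$, the solution is $(0,-1,0,-1)$, and only one control is at a bound. Here
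\[
c=(x_2-u_1,\ x_3-x_2^2-u_2,\ -1-u_2),\qquad \mu=(0,-1,1).
\]
The space $T$ is spanned by $v=(1,0,1,0)$, with $v^\top Hv=2$ and $q(v)=1$. For $\lambda>1$ we have $J(z)-J(\bar z)\geq x_2^2+\theta(c(z))$, so the inequality in Assumption~\ref{as:start} holds for every $r_l$. Take $\rho_0=1/10$, initial radius $r_l$, and $\lambda$ large. With $\alpha=3/2$, a set of guesses of density one needs asymptotically one accepted step for each factor $3/2$ of accuracy. With $\alpha=3$, almost every nearby guess needs $\lambda/9$ accepted steps, up to an additive constant, for each factor $3$.
\end{remark}

\begin{remark}
The condition $q>0$ cannot be omitted from Theorem~\ref{thm:linear}. For the unconstrained function $J(z)=z^2/2$ on $\mathbb R$, a radius is accepted exactly when $r\leq2(1-\rho_0)|z|$. Take $\alpha=2$, $\rho_0<1/2$, initial radius $r_l$, and $z^0=r_l\sum_{j\geq j_0}2^{-j!}$ with $j_0$ large. Each accepted step removes the first term of this series, so the run converges superlinearly. Curved constraints rule out such lucky runs, because a step of length $r$ then always leaves a residual of order $r^2$.
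\end{remark}

\end{document}
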